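# The Complexity of Probabilistic Planning by Way of Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Goldsmith, and Mundhenk showed that, in propositional probabilistic domains, deciding whether a small totally ordered or acyclic plan exists is $\mathrm{NP}^{\mathrm{PP}}$-complete, and evaluating such a plan is PP-complete. The first result rests on Torán's theorem that a nondeterministic machine can trade all of its PP queries for one majority test. We give a short proof of both planning results that includes this step. If the computation paths of a PP machine are sorted with the rejecting ones first, the median path gives the majority answer. It is also the only path that splits a random pair of paths with probability 1/2. A plan can therefore name one path for each query, and the domain can check the whole list by sampling two more. No exact counts are guessed, and no closure properties of counting classes are needed. The corresponding results for partially ordered plans and for E-MAJSAT follow quickly.

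## 1. Introduction

A planner whose actions have random effects must choose a plan, and it must judge whether that plan is likely enough to succeed. Littman, Goldsmith, and Mundhenk (1998) classified these two tasks for many kinds of domains and plans. Their central theorem (their Theorem 4) says that plan existence for totally ordered and acyclic plans in propositional domains is $\mathrm{NP}^{\mathrm{PP}}$-complete. Its companion (their Theorem 3) says that plan evaluation is PP-complete.

The difficulty lies in the hardness of plan existence. An $\mathrm{NP}^{\mathrm{PP}}$ machine asks many adaptive majority questions and uses both positive and negative answers, whereas a plan is judged by comparing one probability with one threshold. Littman et al. bridge this gap by citing a theorem of Torán (1991), and then pass through the satisfiability problem E-MAJSAT. A later completeness proof for E-MAJSAT (Akmal & Williams, 2021) starts from the same citation. The closest earlier work to ours is the elementary proof of Torán's theorem by Monniaux (2022). It guesses the exact count behind each query, packs these counts into one number, and converts the resulting equation into an inequality by means of a quadratic polynomial.

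In this paper, we guess a single computation path for each query in place of a count. The path supplies the answer to the query, and it is the right path exactly when an easily sampled event has probability 1/2, the largest probability that event can have. Checking all the queries then amounts to checking a random one. The only outside result we use is the simulation of polynomial-time computations by circuits.

### 1.1 Planning-Domain Representations

We work with the sequential-effects-tree (ST) representation used by Littman et al. A domain $\mathbb{M}$ has a finite set of propositions, and a state is a truth assignment to them. The domain specifies an initial state, a list of actions, and a *goal set* of propositions. A goal state is one that makes the whole goal set true.

An action is an ordered list of binary decision trees, one for each proposition. An internal node tests either the old value of a proposition or the new value of a proposition whose tree comes earlier in the list. The latter kind of test carries the suffix "**:new**". To execute the action, we go through the trees in order, and make each proposition true with the probability written at the leaf reached in its tree.

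As in the original paper, numbers are written in binary. The size $|\mathbb{M}|$ is the total size of the trees.

### 1.2 Plan Types and Representations

An *acyclic plan* is a directed acyclic graph of *steps*, one of them initial. A step without outgoing edges is terminal and ends the run. Any other step executes an action and then follows the edge whose label holds in the resulting state. Labels are conjunctions of literals, and the labels leaving a step partition the states. There is at most one label for each ordered pair of steps, so plans with polynomially many steps have descriptions of polynomial length.[^1] A *totally ordered plan* is an acyclic plan whose graph is a path.

The *size* of a plan is its number of steps, and its *value* is the probability that its run visits a goal state. For a domain $\mathbb{M}$ and a threshold $\theta\in[0,1]$, there are two decision problems.

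- *Plan evaluation*: given a plan of size at most $|\mathbb{M}|$, is its value greater than $\theta$?
- *Plan existence*: given $z\le|\mathbb{M}|$, is there a plan of size $z$ whose value is greater than $\theta$?

Our proofs are unchanged if "size $z$" is read as "size at most $z$."

[^1]: Any fixed polynomial bound on the number of parallel edges would do. The partition condition can be checked in polynomial time. Two consistent conjunctions are disjoint exactly when they contain complementary literals, and pairwise disjoint conjunctions with $d_1,d_2,\ldots$ distinct literals cover all states exactly when $\sum_j 2^{-d_j}=1$.

### 1.3 Complexity Classes

A set $A$ is in PP (Gill, 1977) if there is a polynomial-time machine, tossing fair coins, that accepts a string $q$ with probability greater than 1/2 exactly when $q\in A$. If $\ell\ge1$ bounds its running time on $q$, we call each coin sequence $u\in\{0,1\}^\ell$ a *path*. Unused coins are ignored. We write $R(q,u)=1$ if the path accepts and $R(q,u)=0$ if it rejects.

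The class $\mathrm{NP}^{\mathrm{PP}}$ consists of the sets accepted by nondeterministic polynomial-time machines with an oracle in PP, with no restriction on how the oracle is used. Completeness refers to polynomial-time many-one reductions.

Circuits have "and," "or," and "not" gates of fan-in at most two. We use the following textbook fact (Arora & Barak, 2009, Chapter 6): for any polynomial-time predicate, a circuit computing it on inputs of a given length can be built in time polynomial in that length. For a circuit $C(y,r)$ with *choice inputs* $y\in\{0,1\}^k$ and *random inputs* $r\in\{0,1\}^n$, let

$$a_C(y)=\Pr_r\,[\,C(y,r)=1\,].$$

Random strings and indices are always uniform and independent.

### 1.4 Example Query

Suppose that a PP machine has four paths on some query, and that only the path 01 rejects. List the rejecting path first. Say that a path *splits* a pair of paths if cutting the list just after it puts the two members of the pair on opposite sides.

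| Path | 01 | 00 | 10 | 11 |
|---|---|---|---|---|
| Outcome | reject | accept | accept | accept |
| Probability of splitting a random pair | 3/8 | **1/2** | 3/8 | 0 |

A planner that must name a path, and that succeeds when its path splits a random pair, does best by naming the median, 00. That path accepts, as the majority does. In maximizing its chance of success, the planner has answered the query correctly.

### 1.5 Results Summary

Table 1 lists the planning results we prove. All of them are due to Littman et al.; our contribution is the proof. The main theorem is Theorem 3, and its proof is contained in Sections 2 and 3. We do not treat their separate results on flat domains and looping plans.

| Plan Type | Plan Evaluation | Plan Existence | Reference |
|---|---|---|---|
| acyclic | PP-complete | $\mathrm{NP}^{\mathrm{PP}}$-complete | Section 3 |
| totally ordered | PP-complete | $\mathrm{NP}^{\mathrm{PP}}$-complete | Section 3 |
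| partially ordered, optimistic | $\mathrm{NP}^{\mathrm{PP}}$-complete | $\mathrm{NP}^{\mathrm{PP}}$-complete | Section 4 |
| partially ordered, average | PP-complete | $\mathrm{NP}^{\mathrm{PP}}$-complete | Section 4 |
| partially ordered, pessimistic | co-$\mathrm{NP}^{\mathrm{PP}}$-complete | $\mathrm{NP}^{\mathrm{PP}}$-complete | Section 4 |

Table 1: Results for propositional domains reproved in this paper

## 2. Median Paths

We begin by turning the example into a proof of the statement that Littman et al. take from Torán (1991).

**Theorem 1** *For every $L\in\mathrm{NP}^{\mathrm{PP}}$, there is a polynomial-time map from strings $x$ to circuits $C(y,r)$ such that $x\in L$ if and only if $a_C(y)>1/2$ for some $y$.*

**Proof:** Let machine $N$ accept $L$ with oracle $A\in\mathrm{PP}$, and let $R$ describe the paths of the machine for $A$. We clock $N$ so that its time bound holds whatever answers it receives. Let $m$ be the least power of two that is at least this bound on input $x$. By adding dummy queries, we may assume that $N$ always asks exactly $m$ queries, each of length at most $m$. Fix one polynomially bounded path length $\ell\ge1$ that suffices for all such queries.

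For a query $q$, sort the $2^\ell$ paths with the rejecting ones first: write $u\preceq_q t$ if the pair $(R(q,u),u)$ is lexicographically at most $(R(q,t),t)$. The *median* of $q$ is the path in position $2^{\ell-1}$, counting from 1. A path $t$ *splits* $(u,v)$ if exactly one of $u\preceq_q t$ and $v\preceq_q t$ holds. We make two observations.

(a) *The median accepts if and only if $q\in A$.* Both conditions say that fewer than $2^{\ell-1}$ paths reject.

(b) *A path splits a random pair with probability at most 1/2, with equality if and only if it is the median.* For the path in position $p\,2^\ell$, the probability is $2p(1-p)=\frac12-2\left(p-\frac12\right)^2$.

Let $y=(g,t_1,\ldots,t_m)$ consist of a string $g\in\{0,1\}^m$ of nondeterministic choices and $m$ paths. Let $r=(i,u,v)$ consist of an index in $\{1,\ldots,m\}$ and two paths, encoded by $n=\log_2m+2\ell$ bits. Consider the following polynomial-time test.

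> Run $N$ on $x$ with choices $g$, answering the $j$th query $q_j$ by $R(q_j,t_j)$ for each $j$. Pass if this run accepts and $t_i$ splits $(u,v)$ in the order $\preceq_{q_i}$.

The run, and hence each $q_j$, does not depend on $r$. If the run rejects, the test never passes. If it accepts, the probability of passing is the average of the $m$ splitting probabilities. By (b), the test passes with probability at least 1/2 if and only if

$$\text{the run accepts, and } t_j \text{ is the median of } q_j \text{ for every } j. \tag{1}$$

If some $y$ satisfies (1), then by (a) every answer in its run is correct, so $x\in L$. Conversely, if $x\in L$, let $g$ be the choices of an accepting computation with oracle $A$, and let $t_j$ be the median of its $j$th query. By (a) and induction on $j$, the run reproduces that computation, so (1) holds.

It remains to make the inequality strict. The test always fails when $r$ is the all-zero string, since then $u=v$. Let $C(y,r)$ be a circuit that accepts when the test passes or $r$ is all zero. For each $y$, this adds exactly one accepted string $r$. Thus $C$ accepts more than $2^{n-1}$ strings if and only if the test passes on at least $2^{n-1}$ strings, that is, if and only if (1) holds. ∎

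## 3. Acyclic Plans

We next let a plan choose $y$ and a domain choose $r$. The construction combines the once-only evaluation action of Littman et al. (their Theorems 3 and 4) with their encoding of gates by trees (their Theorem 8).

Given a circuit $C(y,r)$, the domain $\mathbb{M}(C)$ has one proposition for each input and each gate, together with **goal** and **done**. All are initially false, and the goal set is {**goal**}. For $1\le j\le k$ and $b\in\{0,1\}$, the action $\mathsf{assign}(j,b)$ sets $\mathbf{y}_j$ to $b$ and changes nothing else. The only other action is $\mathsf{evaluate}$, whose trees do the following, in order.

1. Each $\mathbf{y}_j$ keeps its value, and each $\mathbf{r}_j$ is set by a fair coin.
2. Each gate, in topological order, is computed from the **:new** values of its inputs.
3. The proposition **goal** is set to true if the **:new** value of the output is true and the old value of **done** is false. Otherwise it is set to false.
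4. The proposition **done** is set to true.

Every tree has depth at most two, so $\mathbb{M}(C)$ can be built in polynomial time. Also $|\mathbb{M}(C)|\ge k+2$, since $\mathsf{evaluate}$ alone has at least that many trees.

Nothing random happens before the first execution of $\mathsf{evaluate}$. Hence any plan, even one with branches, either never executes $\mathsf{evaluate}$ or first executes it at one fixed setting $y$ of the choice propositions. That execution reaches the goal with probability $a_C(y)$. If it fails, **done** prevents any later success. Therefore,

$$\text{the value of the plan is } 0 \text{ in the first case, and } a_C(y) \text{ in the second.} \tag{2}$$

**Theorem 2** *In propositional domains, plan evaluation is* PP-*complete, both for totally ordered plans and for acyclic plans.*

**Proof:** For hardness, let $A\in\mathrm{PP}$. Given $q$, build a circuit $C(r)=R(q,r)$ with no choice inputs. By (2), the plan that executes $\mathsf{evaluate}$ once in $\mathbb{M}(C)$ has value greater than 1/2 if and only if $q\in A$.

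For membership, toss a coin. On heads, simulate the plan and accept if it visits a goal state. On tails, accept with probability $1-\theta$. No step is executed twice, and a probability with $d$ binary digits can be realized exactly with $d$ fair coins, so this takes polynomial time.[^2] The acceptance probability is

$$\frac12+\frac{\text{value}-\theta}{2}, \tag{3}$$

which exceeds 1/2 exactly when the value exceeds $\theta$. ∎

[^2]: Arbitrary fractions can also be allowed. Let $D$ be the product of all denominators in the input. Draw in advance a fixed, sufficient number of $\lceil\log_2D\rceil$-bit integers. If any of them is at least $D$, accept with probability 1/2; otherwise use them to make the random choices exactly. This multiplies the second term of (3) by a positive number.

The main theorem now follows.

**Theorem 3** *In propositional domains, plan existence is $\mathrm{NP}^{\mathrm{PP}}$-complete, both for totally ordered plans and for acyclic plans. Hardness holds even for $\theta=1/2$.*

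**Proof:** For membership, guess a plan of the required type and size, and evaluate it with one PP query (Theorem 2).

For hardness, let $L\in\mathrm{NP}^{\mathrm{PP}}$. Given $x$, take the circuit $C$ of Theorem 1, and output the domain $\mathbb{M}(C)$ with $\theta=1/2$ and $z=k+2$. If $x\in L$, choose $y$ with $a_C(y)>1/2$. The totally ordered plan

$$\mathsf{assign}(1,y_1)\to\cdots\to\mathsf{assign}(k,y_k)\to\mathsf{evaluate}\to\bullet$$

has $z$ steps, counting the terminal step, and has value $a_C(y)>1/2$ by (2). If $x\notin L$, then $a_C(y)\le1/2$ for every $y$. By (2), no plan of either type then has value greater than 1/2. ∎

## 4. Partially Ordered Plans

The same domain gives the rest of Table 1. A *partially ordered plan* is a partial order on a set of steps labeled by actions. Each ordering of all the steps that respects the partial order gives a totally ordered plan. The *optimistic*, *average*, and *pessimistic* values are the maximum, mean, and minimum of the values of these orderings.

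**Theorem 4** *For partially ordered plans in propositional domains, plan evaluation is $\mathrm{NP}^{\mathrm{PP}}$-complete for the optimistic value,* co-$\mathrm{NP}^{\mathrm{PP}}$-*complete for the pessimistic value, and* PP-*complete for the average value. Plan existence is $\mathrm{NP}^{\mathrm{PP}}$-complete for all three.*

**Proof:** By guessing an ordering and applying Theorem 2, we can certify that the optimistic value exceeds $\theta$, or that the pessimistic value does not. This gives the first two upper bounds.

For hardness, consider the plan in $\mathbb{M}(C)$ with steps $\mathsf{assign}(1,1),\ldots,\mathsf{assign}(k,1),\mathsf{evaluate}$ and no ordering constraints. Any subset of the assignments can precede $\mathsf{evaluate}$, so by (2) the values of the orderings are exactly the numbers $a_C(y)$. Theorem 1 then gives hardness for the optimistic value. For the pessimistic value, use the negated circuit. Since each $a_{\neg C}(y)$ is a multiple of $2^{-n}$,

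$$x\notin L\iff\min_y a_{\neg C}(y)\ge\tfrac12\iff\min_y a_{\neg C}(y)>\tfrac12-2^{-n}.$$

For the average value, hardness follows from Theorem 2, because total orders are partial orders. For membership, encode each ordering by exactly one bit string of a fixed polynomial length, and draw a random string of that length. If it encodes an ordering that respects the partial order, run the algorithm of Theorem 2 on that ordering. Otherwise accept with probability 1/2. By (3), the acceptance probability minus 1/2 is a positive multiple of the average value minus $\theta$.

Finally, as Littman et al. observe, none of the three values exceeds that of the best ordering, and all three agree on a total order. Plan existence is thus the same question as for totally ordered plans, and Theorem 3 applies. ∎

## 5. Earlier Proofs

This section compares our argument with the earlier ones and identifies the ideas it borrows.

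### 5.1 Exact Counts

Torán (1991) proved Theorem 1 as part of a more general result on the counting hierarchy. Table 2 sets the stages of the direct proof by Monniaux (2022) beside those of Section 2.

| Task | With Exact Counts | With Medians |
|---|---|---|
| answer a query | pass to a #SAT oracle and guess the count | guess a path and use its outcome |
| combine the queries | build a formula whose model count has the individual counts as digits | pick one query at random |
| check by an inequality | build a formula with $X(2^n-X+2\Delta)$ models, where $X$ is the true count and $\Delta$ depends on the guess, in two cases | compare the guess with two random paths |
| reach threshold 1/2 | appeal to the PP algorithm for a general threshold | accept one extra string |

Table 2: Two proofs of Theorem 1

There is also a standard algebraic form of the counting argument. One guesses values $c_j$ for the counts $f(q_j)$ and tests whether $1-\sum_j(f(q_j)-c_j)^2$ is positive. This is brief to state, but turning it into a majority test requires the closure of GapP under differences, products, and sums, along with the characterization of PP by GapP functions (Fenner, Fortnow, & Kurtz, 1994).

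In both arguments, a count must be compared with an arbitrary guessed number, and the constructions are there to carry out that arithmetic. With medians, the target is 1/2 for every query, so those constructions are not needed.

We keep two ideas from these proofs: guess first and verify at the end, and use a quadratic that peaks at the correct guess. In particular, our $2p(1-p)$ is, up to scaling, Monniaux's polynomial with $\Delta=0$. The experiment of tossing a coin twice and looking for disagreement goes back to von Neumann (1951). Medians of the outputs of nondeterministic machines were related to counting classes by Toda (1994) and by Vollmer and Wagner (1993). We know of no earlier proof that certifies each query by its median path and checks it by splitting a random pair.

### 5.2 Formulas and Domains

Littman et al. go from Torán's theorem to formulas in conjunctive normal form (CNF), and from formulas to domains. The conversion to CNF needs care, because auxiliary variables change the fraction of satisfying assignments (Akmal & Williams, 2021). In a domain, gates are computed deterministically, so this issue does not arise and the main theorem needs no formulas. Since E-MAJSAT is of independent interest, we derive its completeness in the Appendix. The upper bounds in Sections 3 and 4 are those of Littman et al., phrased as sampling algorithms.

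## 6. Conclusions

We have proved the $\mathrm{NP}^{\mathrm{PP}}$-completeness of probabilistic plan existence directly from the oracle definition of the class. The proof depends on two facts about a sorted list of computation paths: its median agrees with the majority, and only its median splits a random pair half the time. In the resulting planning problem, a successful plan writes down an accepting computation together with the median path of each query, and a single random action checks all of them.

## Appendix A. Complexity of E-MAJSAT

An instance of E-MAJSAT is a CNF formula and a number $k\ge1$. The question is whether the first $k$ variables can be set so that more than half of the assignments to the other variables satisfy the formula. The following is Theorem 15 of Littman et al. The selector variable in the proof is a standard device, and formulas with a single long clause appear in the hardness results of Akmal and Williams (2021).

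**Theorem 5** E-MAJSAT *is complete for* $\mathrm{NP}^{\mathrm{PP}}$.

**Proof:** For membership, guess the first $k$ variables and ask one PP query.

For hardness, take the circuit $C(y,r)$ of Theorem 1, and introduce variables $w_1,\ldots,w_h$ for its gates. Let $\psi(y,r,w)$ be the CNF formula saying that each gate is computed correctly and that the output is true. This takes at most three clauses per gate and one for the output. The inputs determine the gates, so for each $y$, exactly $2^na_C(y)$ assignments to $(r,w)$ satisfy $\psi$. With one more variable $s$, let

$$\phi=(\neg s\vee r_1\vee w_1\vee\cdots\vee w_h)\ \wedge\bigwedge_{K\text{ a clause of }\psi}(s\vee K),$$

and list the $k$ variables of $y$ first.

Fix $y$. When $s$ is false, $\phi$ reduces to $\psi$. When $s$ is true, it reduces to one clause, which exactly $2^{n-1}$ assignments to $(r,w)$ falsify. So of the $2^{n+h+1}$ assignments to $(r,w,s)$, the number that satisfy $\phi$ is

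$$2^na_C(y)+2^{n+h}-2^{n-1}.$$

This exceeds $2^{n+h}$ if and only if $a_C(y)>1/2$. By Theorem 1, $(\phi,k)$ is in E-MAJSAT if and only if $x\in L$. ∎

## References

Akmal, S., & Williams, R. (2021). MAJORITY-3SAT (and related problems) in polynomial time. arXiv:2107.02748.

Arora, S., & Barak, B. (2009). *Computational Complexity: A Modern Approach*. Cambridge University Press.

Fenner, S., Fortnow, L., & Kurtz, S. (1994). Gap-definable counting classes. *Journal of Computer and System Sciences*, *48*(1), 116–148.

Gill, J. (1977). Computational complexity of probabilistic Turing machines. *SIAM Journal on Computing*, *6*(4), 675–695.

Littman, M. L., Goldsmith, J., & Mundhenk, M. (1998). The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, *9*, 1–36. arXiv:cs/9808101.

Monniaux, D. (2022). $\mathrm{NP}^{\#\mathrm{P}}=\exists\mathrm{PP}$ and other remarks about maximized counting. arXiv:2202.11955.

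Toda, S. (1994). Simple characterizations of P(#P) and complete problems. *Journal of Computer and System Sciences*, *49*(1), 1–17.

Torán, J. (1991). Complexity classes defined by counting quantifiers. *Journal of the ACM*, *38*(3), 753–774.

Vollmer, H., & Wagner, K. W. (1993). The complexity of finding middle elements. *International Journal of Foundations of Computer Science*, *4*(4), 293–307.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, *12*, 36–38.
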